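# A penalty threshold for near-global convergence of graph co-regularized transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Graph co-regularized transfer learning (GTL) labels $n$ target samples through a non-negative matrix whose columns are made nearly orthogonal by a penalty of weight $\sigma$. Existing convergence analyses do not say whether the labels reached are good. We show that the answer changes when $\sigma$ is of order $n^{3/2}$. We fix the number of classes and hold the source coefficients at their labels. We assume normalized samples, target scores bounded away from zero, $N\ge C\sqrt n$ source samples per class, and an example graph term of norm at most $\sqrt n/C$. For $2\sqrt n\le\sigma\le n^{3/2}/C$, every second-order stationary point is within an explicit additive error of the global minimum. Under a margin condition, it mislabels only $O(n^{3/2}/\sigma+n^2/N^2)$ samples. For $\sigma\ge Cn^{3/2}$, every roughly balanced labeling is produced by some local minimizer. We also give a multiplicative update that converges to a second-order stationary point from almost every positive initialization, so the guarantees need no warm start.

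**Keywords** transfer learning, non-negative matrix factorization, orthogonality penalty, optimization landscape, multiplicative update algorithm

## 1 Introduction

Transfer learning uses a labeled source domain to classify a related target domain [1]. GTL [2] does this by non-negative matrix factorization (NMF) with a shared basis, two graph regularizers, and a soft orthogonality penalty. Yang et al. [3] observed that its iteration can oscillate. They attributed this to the replacement of exact orthogonality by a penalty, and proposed a damped update called IGTL. Their experiments raise a further question. On COIL20, IGTL attains an average accuracy of 79.47% from a trained classifier but only 57.70% from a random start. When does convergence alone produce a good classifier?

The available theory mostly concerns stationarity. Modified forms of the Lee–Seung updates [4] have stationary limit points [5, 6]. For non-negative orthogonality constraints, exact penalties are developed in [7, 8], and a feasible method with a complexity bound is given in [9]. The stationarity conditions of the constrained problem, however, place no restriction on the label of a nonzero row [7, 9]. Approximation guarantees for orthogonal NMF use a reduction to $k$-means [10]. For local methods, Zhang [11] showed that non-negative low-rank recovery has no spurious local minima in the fully observed rank-one case, but can have them at higher rank, even for perfectly separated clusters.

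In this paper, we show that the softness of the penalty is what makes a global guarantee possible. At a second-order stationary point, a moderate penalty keeps its multiplier matrix below a rank-one matrix with the same diagonal. This bound acts as an approximate certificate of global optimality. To our knowledge, no such guarantee was known for this penalty. The main contributions are as follows, where the first two require assumptions (A1) and (A2) of Section 3.2.

- For $\sigma$ between $2\sqrt n$ and a small multiple of $n^{3/2}$, we bound the optimality gap of every local minimizer. Under a margin condition, we also bound its number of wrong labels. This number is $O(1)$ at the upper end of the range when $N$ is of order $n$.
- For $\sigma$ above a large multiple of $n^{3/2}$, we prove that almost all labelings occur at local minimizers. Thus the order $n^{3/2}$ is sharp.
- We give an update of the IGTL form that converges to a second-order stationary point from almost every positive initialization. Examples show that first-order stationarity would not suffice.

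## 2 GTL

Let $X_s\in\mathbb R_+^{m\times n_s}$ and $X\in\mathbb R_+^{m\times n}$ be the source and target data, with $c\ge2$ classes. Let $Y\in\{0,1\}^{n_s\times c}$ be the source label matrix, $N_j$ the size of source class $j$, and $N=\min_jN_j\ge1$. As in [2], we hold the source coefficients at $Y$. The variant in [3] that also updates them is not covered here. The model minimizes
$$
J(U,V)=\|X_s-UY^T\|^2+\|X-UV^T\|^2+\frac\sigma2\|V^TV-I\|^2+\lambda\operatorname{tr}(U^TL^uU)+\gamma\operatorname{tr}(V^TLV)\tag{1}
$$
over $U\in\mathbb R_+^{m\times c}$ and $V\in\mathbb R_+^{n\times c}$, where $\sigma>0$ and $\lambda,\gamma\ge0$. The matrices $L^u=D^u-W^u$ and $L=D-W$ are the Laplacians of the feature graph and the target example graph, with symmetric non-negative weights. Sample $i$ receives the label $\arg\max_jv_{ij}$, and ties count as errors.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\ge$ is entrywise, and $\succeq$ is the semidefinite order. The columns of $U$ and $V$ are $u_j$ and $v_j$.

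Collect the entries of $(U,V)$ in a vector $x$. Then $\frac12\nabla J=P-Q$, where
$$
\begin{aligned}
P_U&=U(Y^TY+V^TV)+\lambda D^uU,& Q_U&=X_sY+XV+\lambda W^uU,\\
P_V&=VU^TU+\gamma DV+\sigma VV^TV,& Q_V&=X^TU+\gamma WV+\sigma V.
\end{aligned}
$$
GTL and IGTL both update $V$ by
$$
V\leftarrow V\odot\frac{Q_V+K}{P_V+K},\tag{2}
$$
with entrywise operations. GTL takes $K=0$, and IGTL takes $k_{ij}=\sigma v_{ij}^2+\frac{v_{ij}}{1-v_{ij}}(X^TU)_{ij}$.

A Karush–Kuhn–Tucker (KKT) point satisfies $x\ge0$, $\nabla J\ge0$, and $x\odot\nabla J=0$. We call it **stable** if, in addition, $\nabla_V^2J$ is positive semidefinite on directions supported on the positive entries of $V$. Every local minimizer, and every second-order stationary point, is stable.

## 3 Damped GTL and its global guarantee

### 3.1 Update rule and convergence

The IGTL choice of $K$ does not always give descent (Section 4.1). We keep the form (2), take $K=3Q+1$, and update both factors simultaneously:
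$$
T(x)=x\odot t(x),\qquad t=\frac{4Q+1}{P+3Q+1}.\tag{3}
$$

**Algorithm 1** Damped GTL

```
Input: X_s, Y, X, the graphs, and the parameters λ, γ, σ;
Draw positive U and V from any distribution with a density;
repeat
    Compute P and Q at (U, V);
    Update (U, V) by (3);
Output: the position of the largest entry in each row of the limit V.
```

**Theorem 1.** From every positive initialization, $J$ is non-increasing under (3), and the iterates converge to a KKT point. From almost every positive initialization, the limit is stable.

The proof combines known techniques: monomial majorization [12], the Łojasiewicz argument [13], and saddle avoidance [14].

*Proof.* The maps $P$ and $Q$ are gradients of polynomials with non-negative coefficients and degree at most four. For a multi-index $a$ with $|a|\le4$ and any $t>0$,
$$
\sum_ia_i\log t_i\le\prod_it_i^{a_i}-1\le\sum_ia_i\frac{t_i^4-1}4 .
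$$
Applying this to each monomial gives
$$
\tfrac12\big(J(x\odot t)-J(x)\big)\le\sum_ix_i\Big(P_i\frac{t_i^4-1}4-Q_i\log t_i\Big).\tag{4}
$$
The right side does not decrease if we add $1/4$ to both $P_i$ and $Q_i$, and then replace $-\log t_i$ by $1/t_i-1$. Under (3), $P_i+\frac14=(Q_i+\frac14)(4/t_i-3)$. Moreover,
$$
\Big(\frac4t-3\Big)\frac{t^4-1}4+\frac1t-1=-\frac14(t-1)^2(3t^2+2t+1).
$$
Therefore
$$
J(x)-J(Tx)\ge\tfrac18\sum_ix_i(t_i-1)^2.\tag{5}
$$
Since $J$ is coercive, the iterates are bounded.

Put $w=\sqrt x$, $w'=\sqrt{Tx}$, and $\Phi(w)=J(w\odot w)$. Then $|w_i'-w_i|\le w_i|t_i-1|$ and $\partial_i\Phi=4w_i(P+K)_i(1-t_i)$. By (5), along the orbit,
$$
\Phi(w)-\Phi(w')\ge\delta\|\nabla\Phi(w)\|\,\|w'-w\|
$$
for some $\delta>0$, and $\Phi(w')=\Phi(w)$ forces $w'=w$. For analytic $\Phi$, a bounded sequence with these two properties converges [13, Theorem 3.2].

The limit $x^*$ is fixed by $T$, so $x^*\odot\nabla J(x^*)=0$. If $x_i^*=0$ and $\partial_iJ(x^*)<0$, then the positive coordinate $x_i$ eventually increases, which is impossible. Hence $x^*$ is a KKT point.

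At a KKT point, the Jacobian $DT$ is block triangular. Each zero coordinate contributes the eigenvalue $t_i>0$. On the positive coordinates the block is $I-\Omega\mathcal H$, where $\Omega=\operatorname{diag}(x_i/(4Q_i+1))$ and $\mathcal H$ is the restricted Hessian of $J/2$. Expanding (4) to second order gives $\mathcal H\preceq\operatorname{diag}(4Q_i/x_i)\prec\Omega^{-1}$. Thus $T$ is a local diffeomorphism there. If the point is not stable, $DT$ has an eigenvalue greater than one.

By the center-stable manifold theorem [15, Theorem III.7], such a point has a neighborhood in which the points whose orbits never leave lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all unstable KKT points. Finally, $\det DT$ is a rational function that is nonzero at the origin, so preimages of null sets under $T$ are null. The initializations that converge to unstable points therefore form a null set. ∎

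Once $X_sY$ is stored, one iteration costs $O(c(mn+m^2+n^2))$ operations, the same order as for GTL.

### 3.2 Stable points under a moderate penalty

Let $U^\circ$ minimize the source part $f(U)=\|X_s-UY^T\|^2+\lambda\operatorname{tr}(U^TL^uU)$. Its columns are $u_j^\circ=(N_jI+\lambda L^u)^{-1}X_sYe_j$. They are non-negative, because the inverted matrix is an M-matrix. The matrix $A^\circ=X^TU^\circ$ contains the scores of the source classifier. Put
$$
r=\sqrt n,\qquad g=\gamma\lambda_{\max}(L).
$$
We use the following assumptions.

**(A1)** All source and target samples have norm at most one, and all entries of $A^\circ$ are at least $2\alpha>0$.

**(A2)** With $\eta=\alpha^2r/(13c^2)$, we have $\eta\ge8$, $N\ge2\sqrt c\,r/\alpha$, and $g\le\eta/2$.

They imply $\|u_j^\circ\|\le1$, $\alpha\le1/2$, and $r\ge416c^2$. We call the penalty **moderate** if
$$
2\sqrt n\le\sigma\le\frac{\eta^3}{32c}.\tag{6}
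$$
For fixed $c$ and $\alpha$, the upper limit is a constant times $n^{3/2}$.

At a point $(U,V)$, define
$$
A=X^TU,\quad B=U^TU,\quad G=V^TV,\quad H=gI-\gamma L,\quad \Gamma=B+\sigma(G-I)+gI.
$$
The matrix $H$ is entrywise non-negative, has row sums $g$, and satisfies $0\preceq H\preceq gI$. The off-diagonal entries of the multiplier matrix $\Gamma$ are non-negative. We have
$$
R:=\tfrac12\nabla_VJ=V\Gamma-A-HV.
$$
For $V'=V+\Delta$ with Gram matrix $G'$, direct expansion gives the exact identity
$$
J(U,V')-J(U,V)=2\langle R,\Delta\rangle+\operatorname{tr}(\Delta\Gamma\Delta^T)-\operatorname{tr}(\Delta^TH\Delta)+\frac\sigma2\|G'-G\|^2.\tag{7}
$$

**Lemma 1.** Assume (A1) and (A2).

(a) If $\sigma\ge2r$, every KKT point satisfies $\sigma(G_{jj}-1)\le2r$. Hence $G_{jj}\le2$ and $\Gamma_{jj}\le3r$.

(b) If $V\ge0$, all $G_{jj}\le2$, and $U$ minimizes $J(\cdot,V)$ over $U\ge0$, then $\|U-U^\circ\|\le2\sqrt c\,r/N\le\alpha$. Hence $\alpha\le a_{ij}\le2$ and $0\le B_{jk}\le4$.

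*Proof.* (a) Complementarity for $u_j$ gives $N_j\|u_j\|^2\le\|u_j\|(N_j+r\|v_j\|)$, so $\|u_j\|\le1+\|v_j\|$. Complementarity for $v_j$ gives
$$
\sigma G_{jj}(G_{jj}-1)\le r\|u_j\|\|v_j\|.
$$
When $G_{jj}\ge1$, the right side is at most $2rG_{jj}$. Also $\|u_j\|\le1+\sqrt2$, so $\Gamma_{jj}\le6+2r+g\le3r$.

(b) Put $\Theta=U-U^\circ$. Optimality gives $\langle\frac12\nabla f(U)+UG-XV,\Theta\rangle\le0$. Since $\langle\frac12\nabla f(U),\Theta\rangle\ge N\|\Theta\|^2$ and $G\succeq0$,
$$
N\|\Theta\|\le\|XV\|+\|U^\circ G\|\le r\sqrt{2c}+2c^{3/2}\le2\sqrt c\,r.\qquad∎
$$

As $J$ is convex in $U$, part (b) applies at every KKT point when $\sigma\ge2r$.

We say that columns $j\ne k$ *share* row $i$ if $v_{ij}v_{ik}>0$. The pair is *sparse* if it shares at most $c$ rows. The next lemma uses a dimension count of the kind familiar from low-rank semidefinite programming [16].

**Lemma 2.** At a stable point, the $2\times2$ principal submatrix of $\Gamma$ on any non-sparse pair is positive semidefinite.

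*Proof.* Choose $w\ne0$ supported on the shared rows with $V^Tw=0$. This is possible because there are only $c$ equations. For any $\xi$ supported on the pair, $\Delta=w\xi^T$ is supported on positive entries of $V$, and $V^T\Delta=0$. Along $\varepsilon\Delta$, the last term of (7) is $O(\varepsilon^4)$. Stability thus gives $\|w\|^2\xi^T\Gamma\xi\ge\|\xi\|^2w^THw\ge0$. ∎

The main step is to control the sparse pairs as well. This requires excluding columns that vanish or concentrate on a few samples.

**Lemma 3.** Assume (A1), (A2), and (6). At every stable point,
$$
\eta\le\Gamma_{jj}\le3r,\qquad 0\le\Gamma_{jk}\le\sqrt{\Gamma_{jj}\Gamma_{kk}}\qquad\text{for all }j,k.\tag{8}
$$

*Proof.* Call column $l$ *regular* if $\Gamma_{ll}\ge\eta$. Let $l$ be regular. Then all terms of $(V\Gamma)_{il}=\sum_kv_{ik}\Gamma_{kl}$ are non-negative. If the largest entry $v$ of the column is positive, complementarity gives $\eta v\le2+gv$. Consequently, for all $i$,
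$$
v_{il}\le4/\eta,\qquad (A+HV)_{il}\le4.
$$
Suppose that $\{k,l\}$ is sparse. On a shared row, complementarity gives $v_{ik}\Gamma_{kl}\le4$. Therefore
$$
\Gamma_{kl}(\Gamma_{kl}-B_{kl})=\sigma\sum_i(v_{ik}\Gamma_{kl})v_{il}\le\frac{16c\sigma}\eta\le\frac{\eta^2}2.
$$
Since $B_{kl}\le4\le\eta/2$, we obtain
$$
\Gamma_{kl}\le\eta\quad\text{whenever $l$ is regular and $\{k,l\}$ is sparse.}\tag{9}
$$

Suppose now that some column is irregular. Discard every row shared by a sparse pair, which removes at most $c^3/2\le n/2$ rows. For a remaining row $i$, choose an irregular column $k$, with $v_{ik}>0$ if possible. We claim that $\Gamma_{lk}\le\sqrt{3r\eta}$ whenever $v_{il}>0$. There are three cases.

- If $l=k$, then $\Gamma_{kk}<\eta$.
- If $\{k,l\}$ is not sparse, Lemmas 1 and 2 give the claim.
- If $\{k,l\}$ is sparse, then $v_{ik}=0$, since row $i$ was kept. By the choice of $k$, column $l$ is regular, so (9) applies.

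Since $R\ge0$ and $HV\ge0$, each remaining row satisfies
$$
\alpha\le a_{ik}\le(V\Gamma)_{ik}\le\sqrt{3r\eta}\sum_lv_{il}.
$$
Squaring and summing over these rows gives
$$
\frac{\alpha^2n}2\le3r\eta\,c\|V\|^2\le6c^2r\eta=\frac6{13}\alpha^2n,
$$
a contradiction. Hence all columns are regular. Now (8) follows from (9) for sparse pairs and from Lemma 2 for the others. ∎

With $s_j=\sqrt{\Gamma_{jj}}$, Lemma 3 says that $\Gamma\le ss^T$, with equality on the diagonal. A positive rank-one matrix can also be used to encode orthogonality in [7]. There it is chosen in advance, whereas here stability produces it.

**Theorem 2.** Assume (A1), (A2), and (6). Every stable point satisfies
$$
J(U,V)-\min J\le\frac{6c^2n}\sigma+4cg+\frac{9cn}N.\tag{10}
$$
For $c=2$, the first term can be omitted. If also $\gamma=0$, then $V$ is an exact global minimizer of $J(U,\cdot)$ over $V\ge0$.

The term $2\langle A,V\rangle$ that couples the labels to the data has scale $\sqrt n$. The gap (10) is of smaller order when $\sigma,N\gg\sqrt n$ and $g\ll\sqrt n$. No separation of the classes is assumed.

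*Proof.* Let $(U',V')$ be a global minimizer and $\Delta=V'-V$. Both points are KKT points, so $\|\Delta\|^2\le\|V\|^2+\|V'\|^2\le4c$. In (7), we have $\langle R,\Delta\rangle\ge0$ and $\operatorname{tr}(\Delta^TH\Delta)\le4cg$.

Put $E=ss^T-\Gamma$. This matrix is non-negative with zero diagonal. Since $V^TV'\ge0$,
$$
\operatorname{tr}(\Delta\Gamma\Delta^T)=\|\Delta s\|^2-\langle E,\Delta^T\Delta\rangle\ge-\langle E,G'-G\rangle-2\langle E,G\rangle.
$$
For $j\ne k$, we have $\sigma G_{jk}\le\Gamma_{jk}=s_js_k-E_{jk}$. Completing the square in $G'-G$ yields
$$
\begin{aligned}
\operatorname{tr}(\Delta\Gamma\Delta^T)+\frac\sigma2\|G'-G\|^2
&\ge-\frac1\sigma\sum_{j\ne k}\Big(2s_js_kE_{jk}-\frac32E_{jk}^2\Big)\\
&\ge-\frac2{3\sigma}\sum_{j\ne k}s_j^2s_k^2\ge-\frac{6c^2n}\sigma.
\end{aligned}
$$
Thus $J(U,V')\ge J(U,V)-6c^2n/\sigma-4cg$.

It remains to change the basis. Put $\Theta=U'-U$ and $F=U(G'-G)-X\Delta$, so that $\nabla_UJ(U,V')=\nabla_UJ(U,V)+2F$. We have $\|F\|\le4c^{3/2}+2\sqrt c\,r\le3\sqrt c\,r$. Strong convexity in $U$ and the KKT conditions give
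$$
J(U',V')-J(U,V')\ge2\langle F,\Theta\rangle+N\|\Theta\|^2\ge-9cn/N.
$$
This proves (10). For $c=2$, (8) gives $\Gamma\succeq0$, and both remaining claims follow from (7). ∎

We next turn to the labels. Let $y$ be the true target labeling, with all classes nonempty. Let column $j$ of $Z$ maximize $2\langle A^\circ e_j,z\rangle+z^THz$ over unit vectors supported on class $j$. It can be chosen non-negative, since $A^\circ,H\ge0$. Write $z_i=Z_{iy_i}$ and $S^\circ=A^\circ+HZ$. Thus $S^\circ$ adds the vote of the correctly labeled graph to the source scores.

The Lagrange condition reads $S^\circ_{ij}=p_j^2z_i$ for $y_i=j$, where $p_j>0$ and $p_j^2\le r+g\le2r$. In particular, $z_i\ge\alpha/r$. Define the relative margins
$$
\mu_i=1-\max_{k\ne y_i}\frac{S^\circ_{ik}/p_k}{S^\circ_{iy_i}/p_{y_i}}<1.
$$
The **margin condition** is that, for some $\kappa>0$,
$$
\tfrac12\big(\min_jp_j^2\big)\operatorname{diag}(\mu)-H\succeq\kappa\sqrt n\,I.\tag{11}
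$$
It forces $\mu_i>0$, but it allows the source classifier to be wrong on a fixed fraction of the samples (Section 4.2).

**Theorem 3.** Assume (A1), (A2), (6), and (11). At every stable point, the number of mislabeled target samples is at most
$$
\frac{32c^2}{\alpha^2\kappa}\cdot\frac{n^{3/2}}\sigma+\frac{8c}{\alpha^2\kappa^2}\cdot\frac{n^2}{N^2}.\tag{12}
$$

*Proof.* Put $\Delta=V-Z$ and $R^\circ=Zpp^T-S^\circ$. For $j=y_i$ and $k\ne j$, we have $R^\circ_{ij}=0$ and $R^\circ_{ik}\ge\mu_ip_jp_kz_i$.

Fix a row $i$, and put $h=\sum_{k\ne j}p_kv_{ik}$ and $e=(\Delta p)_i$. Then $e-h=p_j\Delta_{ij}$, and $v_{ij}\ge0$ gives $p_jz_i\ge h-e$. Hence
$$
\sum_kR^\circ_{ik}v_{ik}+\frac{e^2}2\ge\mu_ih(h-e)+\frac{\mu_ie^2}2=\frac{\mu_i}2\big(h^2+(e-h)^2\big)\ge\frac{\mu_i}2\sum_kp_k^2\Delta_{ik}^2.
$$
Summing over the rows and using (11), we get
$$
\langle R^\circ,V\rangle+\tfrac12\|\Delta p\|^2-\operatorname{tr}(\Delta^TH\Delta)\ge\kappa r\|\Delta\|^2.\tag{13}
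$$

On the other hand, $\langle R^\circ,Z\rangle=0$ and $\langle R,\Delta\rangle\le0$. Therefore
$$
\langle R^\circ,V\rangle\le\langle R^\circ-R,\Delta\rangle=\langle Zpp^T,\Delta\rangle-\langle V\Gamma,\Delta\rangle+\langle A-A^\circ,\Delta\rangle+\operatorname{tr}(\Delta^TH\Delta).
$$
Since $Z^TZ=I$,
$$
\langle Zpp^T,\Delta\rangle=\tfrac12p^T(G-I)p-\tfrac12\|\Delta p\|^2.
$$
By Lemma 3 and $V^TZ\ge0$,
$$
-\langle V\Gamma,\Delta\rangle\le\langle Vs,Zs\rangle-\langle\Gamma,G\rangle\le\tfrac12s^TGs+\tfrac12\|s\|^2-\langle\Gamma,G\rangle=\langle\tfrac12ss^T-\Gamma,G-I\rangle.
$$
By (8) and $B_{jj}+g\le\eta$, the entries of $G-I$ lie in $[0,3r/\sigma]$. The entries of $\frac12pp^T+\frac12ss^T-\Gamma$ are at most $5r/2$. Lemma 1 gives $\|A-A^\circ\|\le2\sqrt c\,n/N$. Substituting into (13),
$$
\kappa r\|\Delta\|^2\le\frac{8c^2n}\sigma+\frac{2\sqrt c\,n}N\|\Delta\|,
\qquad\text{so}\qquad
\|\Delta\|^2\le\frac{16c^2r}{\kappa\sigma}+\frac{4cn}{\kappa^2N^2}.
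$$
A mislabeled row has $v_{ik}\ge v_{iy_i}$ for some $k\ne y_i$. It therefore contributes at least $z_i^2/2\ge\alpha^2/(2n)$ to $\|\Delta\|^2$. This proves (12). ∎

**Corollary 1.** Under (A1), (A2), and (6), Algorithm 1 converges with probability one to a point satisfying (10). If (11) holds, its number of wrong labels is at most (12).

### 3.3 Local minimizers under a large penalty

Fix $c,\alpha,\kappa$, and let $N$ be of order $n$. At the upper end of (6), Theorem 3 allows only $O(1)$ wrong labels. The next theorem shows that multiplying $\sigma$ by a constant removes this guarantee, on every dataset satisfying the assumptions.

**Theorem 4.** Assume (A1), (A2), and $\sigma\ge44000\,c\,\alpha^{-4}n^{3/2}$. Every labeling $y$ with at least $n/(2c)$ samples in each class is the labeling of a local minimizer of $J$.

For fixed $c$, this covers $(1-o(1))c^n$ labelings.

*Proof.* Put $\tau=\alpha/(7r)$ and $\nu=\alpha\tau/(16c)$. Let $(U,V)$ minimize $J$ over $U\ge0$ and the box
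$$
\tau\le v_{iy_i}\le4/\eta,\qquad 0\le v_{ik}\le\nu\quad(k\ne y_i).\tag{14}
$$
Every matrix in this box has labeling $y$. It suffices to show that none of the bounds $\tau$, $4/\eta$, and $\nu$ is attained.

*Step 1: preliminary bounds.* The column-normalized indicator matrix of $y$ lies in the box. Comparing with this matrix and $U^\circ$, and writing $\Theta=U-U^\circ$, gives
$$
N\|\Theta\|^2-2r\|V\|(\sqrt c+\|\Theta\|)+\frac\sigma2\|G-I\|^2\le c+gc\le cr.
$$
Put $d=\|G-I\|$. Since $N\ge r$ and $\|V\|^2\le c+\sqrt c\,d$, we obtain
$$
\sigma d^2/2\le2cr+2r\|V\|^2\le4cr+2\sqrt c\,rd.
$$
As $\sigma>12cr$, this forces $d<1$. Thus $G_{jj}\le2$, Lemma 1(b) applies, and the entries of $A+HV$ lie in $[\alpha,4]$. Optimality in the box gives
$$
\begin{aligned}
(V\Gamma)_{ik}&\le(A+HV)_{ik}\le4&&\text{if $v_{ik}$ exceeds its lower bound},\\
(V\Gamma)_{ik}&\ge(A+HV)_{ik}\ge\alpha&&\text{if $v_{ik}$ is below its upper bound}.
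\end{aligned}\tag{15}
$$

We also have $\Gamma_{jj}\le3r$. This is clear if $G_{jj}\le1$. Otherwise the largest entry $v$ of column $j$ exceeds $1/r$, and (15) gives $\Gamma_{jj}v\le2+gv$.

*Step 2: off-diagonal multipliers.* Let $\beta=\max_{j\ne k}\Gamma_{jk}$. Each class $j$ contains a row $i(j)$ with $v_{i(j)j}<\alpha/(2\eta)$, since otherwise $G_{jj}\ge n\alpha^2/(8c\eta^2)>2$. On this row, (15) gives $\alpha\le\Gamma_{jj}v_{i(j)j}+c\nu\beta$. Hence $\Gamma_{jj}\ge-c\nu\beta/\tau$.

If a row of class $j$ has $v_{ik}>0$ with $k\ne j$, then (15) now yields
$$
\Gamma_{jk}\le\beta_0:=4/\tau+c(\nu/\tau)^2\beta.
$$
Consider a pair $j,k$ with no such row in either of its two classes. Only other classes $l$ contribute to $G_{jk}$. Class $l$ contributes at most $(\nu/\tau)G_{lk}$, and if it contributes at all, then $\sigma G_{lk}\le\Gamma_{lk}\le\beta_0$. So this pair also satisfies
$$
\Gamma_{jk}\le4+c(\nu/\tau)\beta_0\le\beta_0.
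$$
Thus $\beta\le\beta_0\le4/\tau+\beta/2$, which gives $\beta\le8/\tau$ and $c\nu\beta\le\alpha/2$.

*Step 3: the added bounds are inactive.* By (15), a row of class $j$ with $v_{ij}<4/\eta$ satisfies $\Gamma_{jj}v_{ij}\ge\alpha/2$. Taking $i=i(j)$ shows that $\Gamma_{jj}>\eta$. An entry equal to $4/\eta$ would then violate the first line of (15). Hence every row of class $j$ satisfies
$$
\tau<\frac\alpha{6r}\le v_{ij}<\frac4\eta.
$$
Finally, $v_{ik}=\nu$ with $k\ne y_i$ would imply $\sigma\tau\nu\le\beta\le8/\tau$. This means $\sigma\le43904\,c\,\alpha^{-4}n^{3/2}$, contrary to the assumption. ∎

## 4 Examples

The following synthetic instances are verified by direct calculation.

### 4.1 IGTL can increase the objective

Let $n=c=2$, $\gamma=0$, $U=0$, and let all entries of $V$ equal $v$. The IGTL rule (2) sends $v$ to $(1+v)/(1+4v)$, while $\|V^TV-I\|^2=(4v^2-1)^2+1$. Thus $v=1/8$ is sent to $3/4$, and $(4v^2-1)^2$ rises from $225/256$ to $25/16$. By continuity, the increase persists for small positive $U$.

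Hence Theorem 1 of [3] does not hold as stated. Its proof treats one entry at a time and truncates the Taylor expansion of a quartic at second order.

### 4.2 The graph corrects the source classifier

Let $c=m=2$, $\lambda=0$, and let $n$ be a large multiple of 16. Source class $j$ consists of $N=n$ copies of $e_j$, so $U^\circ=I$. Put $\theta=10^{-4}$. Target class 1 has $n/2$ samples, of which seven eighths equal $(\frac12,\frac14)$ and one eighth equal $(\frac12,\frac{1+\theta}2)$. Class 2 is its mirror image. Join each class by a clique with equal weights, and choose $\gamma$ so that $g=\theta\sqrt{n/2}$. Then (A1) and (A2) hold with $\alpha=1/8$.

Here $H=g\Pi$, where $\Pi$ averages within classes. We have $z_i=\sqrt{2/n}$ and $p_j^2=(\frac12+\theta)\sqrt{n/2}$. On the two kinds of samples, $d_i=\frac12p_j^2\mu_i$ equals $g(\frac14+\theta)/(2\theta)$ and $g/4$, respectively. The average of $g/d_i$ over a class is at most $7\theta+\frac12<\frac34$. By Cauchy–Schwarz, $H\preceq\frac34\operatorname{diag}(d)$, so (11) holds with $\kappa=\theta/(16\sqrt2)$.

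The source classifier makes $n/8$ errors. At the upper end of (6), Algorithm 1 makes $O(1)$ errors with probability one.

### 4.3 KKT points and strong graphs can give wrong labels

Suppose that the target consists of $c$ classes, each of $n/c$ identical samples. Assume (A1) and (A2) with $\gamma=0$, and let $y$ be any permutation of the true classes. Repeat the proof of Theorem 4 with the extra restriction $V=\Pi V$. The conditions (15) still hold, since the gradient has equal rows within each class. In the last step, $v_{ik}=\nu$ now implies $\sigma(n/c)\tau\nu\le8/\tau$.

Therefore $y$ is the labeling of a KKT point $(U,V)$ as soon as $\sigma\ge44000\,c^2\alpha^{-4}\sqrt n$. For large $n$, there are thus KKT points within the range (6) that mislabel every sample. Stability cannot be dropped from Theorem 3.

Now add the graph of cliques on the true classes, with $g\ge56cr/\alpha$. By the bounds in the same proof, $\Gamma$ is strictly diagonally dominant with positive diagonal. For feasible $(U',V')$ near $(U,V)$, put $\bar V=\Pi V'$ and $\Xi=V'-\bar V$. Then
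$$
J(U',V')-J(U',\bar V)=\big\langle U'^TU'+\sigma(\bar V^T\bar V-I)+gI,\ \Xi^T\Xi\big\rangle+\frac\sigma2\|\Xi^T\Xi\|^2\ge0,
$$
and $J(U',\bar V)\ge J(U,V)$. The wrong labeling has become a local minimizer. So a graph term that is a large multiple of $\sqrt n$ can create wrong local minima, even when all its edges are correct.

### 4.4 The term $n/\sigma$ is needed for three classes

Let $c=m=3$, $\gamma=\lambda=0$, $N=n$, and $3\mid n$. Suppose $C\sqrt n\le\sigma\le n^{3/2}/C$ for a large constant $C$. We construct data for which
$$
U=\frac12\Big(I+\frac{\mathbf 1\mathbf 1^T}{10}\Big),\qquad \Gamma=\frac{\sqrt n}{100}M,\qquad M=\begin{pmatrix}1&0.9&0.5\\0.9&1&0.9\\0.5&0.9&1\end{pmatrix}.
$$
Let $V$ contain $n/3$ copies of each of $(\rho_1,\varepsilon_1,0)$, $(0,\rho_2,\varepsilon_2)$, and $(\varepsilon_3,0,\rho_3)$, all multiplied by $\sqrt{3/n}$. By the inverse function theorem, there are $\rho_j$ near 1 and small $\varepsilon_j>0$ with $G=I+(\Gamma-B)/\sigma$.

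Let $R$ equal $10^{-4}$ at the zeros of $V$ and vanish elsewhere. Set $X=U^{-1}(V\Gamma-R)^T$, and let source class $j$ consist of copies of $u_j+(UG-XV)e_j/N$. These data are non-negative and satisfy (A1) and (A2) with $\alpha=0.004$.

By construction, $(U,V)$ is a KKT point with strict complementarity. On its support, the diagonal blocks of the Hessian of $J/2$ are at least $nI$ and $(\sqrt n/1000)I$, while the mixed block has norm $O(\sqrt n)$. It is therefore a strict local minimizer.

The vector $\xi=(0.6,-1,0.6)^T$ satisfies $\xi^TM\xi=-0.08$. Adding $\rho_2\sqrt{3/n}\,\xi^T$ to $q$ rows of the second kind keeps $V$ non-negative. By (7), it changes $J$ by at most
$$
-\frac q{500\sqrt n}+O\Big(\frac{\sigma q^2}{n^2}\Big).
$$
Taking $q$ to be a small multiple of $n^{3/2}/\sigma$ lowers $J$ by $\Omega(n/\sigma)$. Thus spurious local minima can exist under a moderate penalty, and the first term of (10) has the right order.

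## 5 Conclusion

Under (A1) and (A2), the landscape of GTL changes at a penalty weight of order $n^{3/2}$. In the moderate range, every stable point has the optimality gap bound (10) and, under the margin condition, the label error bound (12). A damped multiplicative update reaches such a point from almost every positive start. Above the threshold, almost every labeling is locally optimal. Enforcing orthogonality more strictly can therefore make the model harder to optimize.

The results are asymptotic in nature. Their constants are not optimized and do not cover the sample sizes of the benchmarks in [3], and no convergence rate is proved. The exact location of the transition, a bound on the number of iterations, and the case of learned source coefficients remain open.
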